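# PSPACE-Completeness of Quantifier-Free Limited Belief Reasoning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In the logic of limited belief, an agent reasons by subsumption, unit propagation, and a bounded number of case splits, called the *belief level*. Chen, Saffidine, and Schwering showed that quantifier-free reasoning from a knowledge base in conjunctive normal form is PSPACE-complete when the level is part of the input, even with only two standard names.

This paper gives a short, self-contained proof of their theorem. Their ordering gadget is replaced by one requirement in the query: each case split must repeat the outcome of the previous one. Correctness follows by counting splits. The reduction needs only one standard name and a knowledge base of one literal.

## 1 Introduction

Under possible-worlds semantics, an agent's beliefs are closed under logical consequence [Hintikka, 1975]. Logics of limited belief give up this closure in order to control the cost of reasoning. One line of work [Liu et al., 2004; Lakemeyer and Levesque, 2016; Schwering, 2017] does so by rationing case splits. A query is believed at level $k$ if $k$ nested splits, followed by subsumption and unit propagation, suffice to establish it.

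Chen et al. [2018, Theorem 9] proved that deciding this is PSPACE-complete in the quantifier-free case when $k$ is part of the input. They reduce from quantified Boolean formulas. An existential move becomes the choice of a term to split, and a universal move becomes the value of a split term.

The difficulty is that terms can be split in any order, whereas quantifiers have a fixed order. To enforce it, they add auxiliary clauses at every level, over quadratically many new terms in total. One lemma establishes by induction how many splits these clauses consume. A second lemma nests the construction, and a further induction connects it to the Boolean formula.

Related PSPACE-hardness results are known for resolution depth [Chan, 2013] and for the decision tree depth of a function given by a circuit [Loff and Milovanov, 2025]. The latter proof also has to impose a quantifier order on freely chosen queries. Neither result is used here.

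### Contribution

We keep the encoding of moves due to Chen et al., but need no auxiliary clauses. There are $k$ blocks of four terms, and the query demands a split in each block, so none of the $k$ splits is spare. The term chosen in block $i+1$ must also *echo* the outcome in block $i$. A reasoner who visits block $i+1$ first has to guess that outcome, and the guess is wrong in some branch. This is the entire ordering argument.

Letting one answer select the next relevant variable is the familiar addressing device of query complexity. Forms of it occur in the reduction of Loff and Milovanov and in the small example that opens Section 3 of Chen et al. Our observation is that a one-bit address, together with a budget of one split per block, already enforces the whole order.

The reduction mentions a single standard name. Chen et al. use two, and remark without proof that one suffices with a more involved reduction. They also apply their gadget to parameterized versions of the problem, which we do not treat. The only external result we use is the PSPACE-completeness of quantified Boolean formulas.

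Section 2 recalls the logic and proves the basic facts we need. Section 3 contains the reduction, and Section 4 derives the theorem.

## 2 The Logic of Limited Belief

The definitions are those of Chen et al. [2018]. The facts in this section are routine and essentially known from that paper and from Schwering [2017]. Proofs are included to keep the argument self-contained.

### 2.1 The Language

There are infinitely many *standard names* and function symbols. A *function term* is a function symbol applied to zero or more names. A *literal* is an *equation* $t=n$ or its negation $t\neq n$, where $t$ is a function term and $n$ a name. We write $\bar\ell$ for the literal $\ell$ with its sign reversed.

*Objective* formulas are built from literals with $\neg$ and $\lor$, and $\land$ and $\supset$ are the usual abbreviations. General formulas may also contain $\mathbf B_k\alpha$, where $\alpha$ is objective and $k\ge0$.

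### 2.2 The Semantics

A *clause* is a set of literals, read as their disjunction. Every literal *subsumes* itself, and $t=n$ also subsumes $t\neq n'$ for each name $n'$ other than $n$. A clause $c$ subsumes $c'$ if each literal of $c$ subsumes some literal of $c'$. Subsumption is transitive.

The *complementary* pairs of literals are $\{t=n,\ t\neq n\}$ and, for distinct $n$ and $n'$, $\{t=n,\ t=n'\}$. Equivalently, $\ell$ and $m$ are complementary iff $\ell$ subsumes $\bar m$. *Unit propagation* takes clauses $c$ and $\{\ell\}$ and deletes from $c$ the literals complementary to $\ell$. Closing a set of clauses $s$ under unit propagation and subsumption gives $\mathsf{UP}(s)$.

Truth in a set of clauses $s$ is defined by the following rules.

1. For a clause $c$: $s\mathrel{|\!\approx} c$ iff $c\in\mathsf{UP}(s)$.
2. For $\alpha\lor\beta$ not a clause: $s\mathrel{|\!\approx}\alpha\lor\beta$ iff $s\mathrel{|\!\approx}\alpha$ or $s\mathrel{|\!\approx}\beta$.
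3. $s\mathrel{|\!\approx}\neg(\alpha\lor\beta)$ iff $s\mathrel{|\!\approx}\neg\alpha$ and $s\mathrel{|\!\approx}\neg\beta$.
4. $s\mathrel{|\!\approx}\neg\neg\alpha$ iff $s\mathrel{|\!\approx}\alpha$.
5. $s\mathrel{|\!\approx}\mathbf B_0\alpha$ iff $s\mathrel{|\!\approx}\alpha$.
6. $s\mathrel{|\!\approx}\mathbf B_{k+1}\alpha$ iff there is a function term $t$ such that $s\cup\{t=n\}\mathrel{|\!\approx}\mathbf B_k\alpha$ for every name $n$.
7. $s\mathrel{|\!\approx}\neg\mathbf B_k\alpha$ iff $s\mathrel{|\!\approx}\mathbf B_k\alpha$ fails.

Rules 1–4 rewrite an objective formula, by classical equivalences, into an and/or combination of *tests* $c\in\mathsf{UP}(s)$. Enlarging $\mathsf{UP}(s)$ therefore preserves its truth.

Rules 5 and 6 describe a game of $k$ rounds. In each round Prover *splits* a term $t$, Adversary answers with a name $n$, and $t=n$ is added to the set of clauses. Prover wins if the final set $s'$ satisfies $s'\mathrel{|\!\approx}\alpha$. Thus $s\mathrel{|\!\approx}\mathbf B_k\alpha$ iff Prover has a winning strategy from $s$.

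We first describe $\mathsf{UP}(s)$ explicitly.

**Lemma 1** *Let $s$ be a finite set of finite clauses. As long as possible, delete from some clause a literal $m$ such that a clause of the current set subsumes $\{\bar m\}$. Call the result $s^\circ$. Then $\mathsf{UP}(s)$ is the set $S$ of clauses subsumed by a member of $s^\circ$.*

*Proof.* Each deletion can be carried out by subsumption and unit propagation, so $S\subseteq\mathsf{UP}(s)$. Conversely, $S$ contains $s$ and is closed under subsumption. It remains to check closure under unit propagation.

Let $c,\{\ell\}\in S$, and let $d\in s^\circ$ subsume $c$. Each $m\in d$ subsumes some $m'\in c$. If $m'$ were complementary to $\ell$, then by transitivity so would be $m$. Then $\ell$ would subsume $\bar m$, so $\{\bar m\}\in S$ and $m$ could still be deleted. Hence $m'$ survives the propagation of $\ell$, and $d$ subsumes the resulting clause. ∎

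In particular, $s\mathrel{|\!\approx}\alpha$ is decidable in polynomial time for objective $\alpha$. Call a finite set of equations *consistent* if it gives no term two values.

**Corollary 2** *Let $s$ be a consistent set of equations, and let $\alpha$ be built from literals with $\land$ and $\lor$. Then $s\mathrel{|\!\approx}\alpha$ iff $\alpha$ evaluates to true when exactly the literals subsumed by an equation of $s$ count as true.*

*Proof.* Here $s^\circ=s$, so a clause is in $\mathsf{UP}(s)$ iff an equation of $s$ subsumes one of its literals. Conjunctions and the remaining disjunctions are evaluated componentwise by Rules 2–4. ∎

A *world* maps function terms to names. We write $s\models\alpha$ if every world that satisfies $s$ classically also satisfies $\alpha$. The next lemma is needed only to handle belief levels written in binary.

**Lemma 3** *If $k$ is at least the number of function terms in $s$ and $\alpha$, then $s\mathrel{|\!\approx}\mathbf B_k\alpha$ iff $s\models\alpha$.*

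*Proof.* Suppose a world $w$ satisfies $s$ but not $\alpha$. Adversary answers each $t$ with $w(t)$. Then $w$ satisfies the final set $s'$, and hence all of $\mathsf{UP}(s')$. Every successful test is thus true in $w$, so Prover loses.

Now suppose $s\models\alpha$. Prover splits each term of $s$ and $\alpha$ once, and any further rounds can only enlarge the closure. Let $w$ agree with the answers to these first splits. If $w$ falsifies a clause of $s$, unit propagation yields the empty clause and every test succeeds. Otherwise $w$ satisfies $\alpha$, and every tested clause that is true in $w$ is subsumed by an answer. Prover wins in both cases. ∎

### 2.3 The Limited Belief Reasoning Problem

> **Limited Belief Reasoning**
>
> *Instance:* An objective formula $\mathrm{KB}$ in conjunctive normal form, an objective formula $\alpha$, and a level $k\ge0$.
>
> *Problem:* Is $\mathbf B_0\mathrm{KB}\supset\mathbf B_k\alpha$ true in every set of clauses?

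We write $\mathcal F$ and $\mathcal N$ for the sets of function terms and names that the instance mentions. Adversary's answers are not restricted to $\mathcal N$.

**Lemma 4** *Let $s$ be the set of clauses of $\mathrm{KB}$. The instance is positive iff $s\mathrel{|\!\approx}\mathbf B_k\alpha$.*

*Proof.* A set of clauses $r$ satisfies $\mathbf B_0\mathrm{KB}$ iff $s\subseteq\mathsf{UP}(r)$. Taking $r=s$ gives the only-if direction. Conversely, $s\subseteq\mathsf{UP}(r)$ implies $\mathsf{UP}(s\cup e)\subseteq\mathsf{UP}(r\cup e)$ for every set $e$ of equations. So a strategy that wins from $s$ also wins from $r$. ∎

## 3 Echo Gadget

Consider the false sentence $\exists x_1\forall y_1\exists x_2\forall y_2\,(x_1\leftrightarrow y_2)$. If Prover may play its two rounds in either order, she wins by learning $y_2$ before choosing $x_1$. Now require her to announce the value of $y_1$ when she chooses $x_2$. This costs nothing if she plays in order. If she does not, Adversary can contradict her announcement afterwards.

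In general, let

$$\Phi=\exists x_1\forall y_1\cdots\exists x_k\forall y_k\,\psi, \tag{1}$$

where $k\ge2$ and $\psi$ is built from these variables and their negations with $\land$ and $\lor$. Take new variables $z_1,\dots,z_k$ for the announcements, with $z_1$ a dummy, and put

$$\theta=\psi\land\bigwedge_{i=1}^{k-1}E_i,\qquad E_i=(y_i\land z_{i+1})\lor(\neg y_i\land\neg z_{i+1}).$$

For a Boolean variable $v$, write $v^1$ for $v$ and $v^0$ for $\neg v$.

Fix a name $\top$. For $1\le i\le k$, *block $i$* consists of four new nullary function terms $f_{i,a,b}$ with $a,b\in\{0,1\}$. We say that the equation $f_{i,a,b}=n$ *records* the three Boolean literals

$$x_i^a,\quad z_i^b,\quad y_i^c,\qquad\text{where } c=1 \text{ if } n \text{ is } \top, \text{ and } c=0 \text{ otherwise.}$$

So in a split in block $i$, Prover chooses $x_i$ and $z_i$, and then Adversary chooses $y_i$.

Let $\ell_i(a,b,1)$ be the literal $f_{i,a,b}=\top$, and let $\ell_i(a,b,0)$ be $f_{i,a,b}\neq\top$. The query $\theta^*$ is obtained from $\theta$ by replacing its Boolean literals as follows:

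$$x_i^a\mapsto\bigvee_{b,c}\ell_i(a,b,c),\qquad z_i^b\mapsto\bigvee_{a,c}\ell_i(a,b,c),\qquad y_i^c\mapsto\bigvee_{a,b}\ell_i(a,b,c).$$

An equation records a Boolean literal iff it subsumes one of the four disjuncts replacing that literal. By Corollary 2, for every consistent set of equations $s'$,

$$s'\mathrel{|\!\approx}\theta^*\quad\text{iff}\quad\theta\text{ is true when exactly the literals recorded in } s' \text{ count as true.} \tag{2}$$

Note that if block $i$ has not been split, neither $y_i$ nor $\neg y_i$ counts as true, and likewise for $x_i$ and $z_i$.

**Lemma 5** *Let $s$ be a consistent set of equations that mentions no term of any block. Then $s\mathrel{|\!\approx}\mathbf B_k\theta^*$ iff $\Phi$ is true.*

*Proof.* Suppose $\Phi$ is true, and fix a winning strategy for its existential player. In round $i$, Prover splits $f_{i,a,b}$, where $a$ is the strategy's choice for $x_i$ given the values recorded so far, and $b$ is the recorded value of $y_{i-1}$ (or $0$ if $i=1$). The final set is consistent, and it records a truth assignment that satisfies $\psi$ and every $E_i$. By (2), Prover wins.

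Suppose $\Phi$ is false, and fix a winning strategy $\sigma$ for its universal player. If Prover splits a term that already has a value, Adversary repeats that value, so the set of equations stays consistent. He answers the first split in block $i$ as follows.

- **(a)** If a value of $z_{i+1}$ is already recorded, he gives $y_i$ the opposite of the first such value.
- **(b)** If the earlier rounds were exactly one split in each of the blocks $1,\dots,i-1$, in this order, he gives $y_i$ the value that $\sigma$ prescribes for the recorded $x_1,y_1,\dots,x_i$.

These cases are mutually exclusive. In all remaining situations he answers $\top$.

Assume that Prover wins a play against this strategy. By (2), each $E_i$ requires a split in block $i$ and a split in block $i+1$. There are $k$ blocks and $k$ rounds, so each block is split exactly once and nothing else is split. The recorded literals therefore form an ordinary truth assignment, and by (2) it satisfies $\theta$.

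If block $i+1$ had been split before block $i$, case (a) would have falsified $E_i$. So the blocks were split in the order $1,\dots,k$, and case (b) applied in every round. The assignment thus follows $\sigma$ and falsifies $\psi$, a contradiction. ∎

## 4 Classical Complexity

We can now prove the theorem of Chen et al., including the case of a single name.

**Theorem 6** *Limited Belief Reasoning is PSPACE-complete. This holds when $|\mathcal N|$ is part of the input, and for every constant value $|\mathcal N|\ge1$.*

*Proof.*

*Membership.* By Lemma 4, it suffices to decide the game that starts from the clauses of $\mathrm{KB}$. By Lemma 3, we may replace $k$ by $\min(k,|\mathcal F|)$.

The semantics is invariant under permuting the function terms, regarded as atoms, and under permuting the names on the right-hand sides of literals. In each round it therefore suffices to try the terms and names that occur in the current clauses or in $\alpha$, plus one new term and one new name. The resulting game tree has depth at most $2|\mathcal F|$ and positions of polynomial size. Its leaves can be evaluated in polynomial time by Lemma 1. Depth-first search thus decides the game in polynomial space.

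*Hardness.* Deciding the truth of a closed prenex quantified Boolean formula is PSPACE-complete [Stockmeyer and Meyer, 1973]. Dummy variables and De Morgan's laws bring any such formula into the form (1) in polynomial time.

Map $\Phi$ to the instance with query $\theta^*$, level $k$, and knowledge base $g=\top$, where $g$ is a nullary term outside the blocks. The instance is computable in polynomial time, has $4k+1$ function terms, and mentions only the name $\top$. By Lemmas 4 and 5, it is positive iff $\Phi$ is true. For a larger constant $|\mathcal N|$, conjoin to the knowledge base equations $g_j=n_j$ with new terms and names. Lemma 5 still applies. ∎

Some clauses of $\theta^*$ are classical tautologies, but the reduction does not depend on Rule 1 rejecting them. If $\neg\neg$ is put before every literal of $\theta^*$, then Rule 1 is applied only to single literals. A consistent set of equations entails a literal only if one of the equations subsumes it. For this variant, (2) and Lemma 5 therefore remain true even if all valid clauses are added to $\mathsf{UP}(s)$.

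## 5 Conclusion

The quantifier order in the PSPACE-hardness proof for quantifier-free Limited Belief Reasoning can be enforced by passing one bit from each split to the next. The knowledge base plays no role in the resulting reduction, and Prover's winning strategy never uses unit propagation. Choosing which terms to split is already PSPACE-hard on its own, even with a single standard name.
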